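# How Efficient Can the Fast SPSD Matrix Approximation Model Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast model of Wang, Zhang, and Zhang approximates an $n\times n$ symmetric positive semi-definite (SPSD) matrix from $c$ columns and a weighted $s\times s$ principal submatrix. For $1+\epsilon$ error relative to the best rank $k$ approximation, their analysis places the number of entries used between $nk/\epsilon$ and $nk^2/\epsilon^3$. Other methods are now known to reach the lower value up to logarithms. We show that the fast model cannot, and that its true order is $nk/\epsilon^{5/4}$ up to a logarithmic factor. For $k$ between a power of $\epsilon^{-1}\log n$ and a power of $n$, we construct a single matrix on which every accurate choice of columns, submatrix, and weights satisfies $c^3s^2=\Omega(nk^4/\epsilon^5)$ or $c=\Omega(k/\epsilon^{4/3})$. Conversely, every SPSD matrix of large enough size admits a choice that uses $O(nk\epsilon^{-5/4}+nk\epsilon^{-1}\log k)$ entries. We also show that the unscaled variant recommended for practical use needs $\Omega(n^{4/3})$ entries, so it is not a linear time method.

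## 1 Introduction

Large kernel matrices are commonly replaced by a factorization $K\approx CUC^T$, where $C=KP$ holds $c$ columns of $K$. The Nyström method takes $U=(P^TKP)^\dagger$, which is cheap but inaccurate. The prototype model takes the best $U$, which requires all of $K$. The *fast model* of Wang, Zhang, and Zhang (2016), cited below as WZZ, lies between the two. It uses a second column selection matrix $S\in\mathbb R^{n\times s}$ and returns

$$\tilde K=C\,(S^TC)^\dagger(S^TKS)(C^TS)^\dagger\,C^T .$$

This formula involves $\Theta(nc+s^2)$ entries of $K$.

WZZ proved that $c=O(k/\epsilon)$ and $s=O(c\sqrt{n/\epsilon})$ give $1+\epsilon$ relative error. They also proved the lower bounds $c=\Omega(k/\epsilon)$ and $s=\Omega(\sqrt{nk/\epsilon})$, and they left the gap open. We ask whether these lower bounds can be met under the most generous assumptions.

**Question 1.** Fix an SPSD matrix $K$, a rank $k$, and a tolerance $\epsilon$. Assume that

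- **A1** $P$ and $S$ may be chosen with full knowledge of $K$, at no cost;
- **A2** the nonzero entries of $S$ may take any values.

Can the following two requirements always be met?

- **R1** $\|K-\tilde K\|_F^2\le(1+\epsilon)\|K-K_k\|_F^2$, where $K_k$ is a best rank $k$ approximation.
- **R2** $nc+s^2=O(nk/\epsilon)$.

The answer is no, and we determine the exponent that replaces the one in R2.

### 1.1 Main Results

Theorem 4 is the main result. It shows that $c$ and $s$ must be traded against each other along the curve $c^3s^2\asymp nk^4/\epsilon^5$. With the optimal number of columns, $c=O(k/\epsilon)$, the model uses $\Omega(nk/\epsilon^2)$ entries. The cheapest point has $c\asymp k/\epsilon^{5/4}$ and uses $\Omega(nk/\epsilon^{5/4})$ entries. Theorem 5 attains the curve between these two points up to logarithms.

WZZ (Section 4.5) suggest in practice letting $S$ contain the indices of $P$ and leaving $S$ unscaled. Their lower bound is proved for this variant. Theorem 2 shows that it needs $cs=\Omega(nk/\epsilon)$. Thus $c=O(k/\epsilon)$ forces $s=\Omega(n)$, rather than $\Omega(\sqrt n)$.

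**Table 1.** Worst-case value of $nc+s^2$ under R1. The parameter ranges are given in the theorems.

| | WZZ | This paper |
|---|---|---|
| Lower bound, unscaled | $nk/\epsilon$ | $n^{4/3}(k/\epsilon)^{2/3}$ |
| Lower bound, arbitrary weights | not treated | $nk/\epsilon^{5/4}$ |
| Upper bound | $nk^2/\epsilon^3$ | $nk/\epsilon^{5/4}+(nk\log k)/\epsilon$ |

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 reviews earlier work and the tools we use. Section 4 gives the lower bounds. Section 5 gives the matching construction. The theorems are proved in Appendices A, B, and C.

## 2 Notation

We write $\sigma_j(\cdot)$ for the $j$-th largest singular value. The spectral, Frobenius, and Schatten $p$-norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{S_p}$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A set of rows is denoted $A_{\mathcal I}$ and a submatrix $A_{\mathcal I,\mathcal J}$. The relation $\lesssim$ hides an absolute constant. Symbols introduced in an appendix are local to it.

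A column selection matrix has one nonzero entry in each column, in distinct rows. It is *unscaled* if these entries equal one. Let $\mathcal P,\mathcal S\subset[n]$ be the index sets of $P$ and $S$. We call the elements of $\mathcal P$ *landmarks* and the diagonal entries of $SS^T$ *weights*.

The pair $(P,S)$ is *admissible* if $\operatorname{rank}(S^TC)=\operatorname{rank}(C)$, that is, if the sketched least squares problem determines $\tilde K$. The error analysis of WZZ makes this assumption, and it is automatic when $\mathcal P\subset\mathcal S$. The pair is *accurate* if it is admissible and satisfies R1.

For SPSD $A$, the Nyström approximation and its residual are

$$A\langle\mathcal P\rangle=AP(P^TAP)^\dagger P^TA,\qquad A/\mathcal P=A-A\langle\mathcal P\rangle .$$

Both are SPSD. The residual vanishes on the rows and columns in $\mathcal P$, and

$$x^T(A/\mathcal P)x=\min_y\,(x+Py)^TA(x+Py).\tag{1}$$

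## 3 Related Work

### 3.1 Most Relevant Work

Wang and Zhang (2013) used block diagonal matrices to show that the Nyström method needs $\Omega(\sqrt{nk/\epsilon})$ columns. Wang, Luo, and Zhang (2016) showed that $\Theta(k/\epsilon)$ columns are necessary and sufficient for the prototype model. The lower bound of WZZ (Theorem 7) interpolates between these results. Our Theorem 2 uses the same family of matrices at a different parameter value. Remark 3 shows that Theorem 4 needs a different example.

Ye et al. (2019) changed the model by using independent sketches on the two sides and projecting onto the SPSD cone. Given $C$, they need only $\mathrm{poly}(c/\epsilon)$ further entries. Chen et al. (2026) analyze the one-sketch formula for indefinite matrices, with $C$ fixed and mainly in the nuclear norm. We know of no earlier lower bound for the fast model above $nk/\epsilon$.

### 3.2 Less Relevant Work

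Musco and Woodruff (2017) proved that any algorithm for relative-error low-rank approximation of SPSD matrices reads $\Omega(nk/\epsilon)$ entries. Bakshi, Chepurko, and Woodruff (2020) matched this up to logarithms. Our bounds are therefore specific to the fast model and cannot come from a query complexity argument.

### 3.3 Theories

Besides Hoeffding's inequality, we use the following results. Here $z$ is a vector of independent uniform signs and $u\ge1$.

- **T1** (Hanson–Wright; Rudelson and Vershynin, 2013). With probability at least $1-2e^{-u}$, we have $|z^TAz-\operatorname{tr}A|\lesssim\sqrt u\|A\|_F+u\|A\|_2$.
- **T2** (Talagrand's inequality; see Vershynin, 2018). A convex 1-Lipschitz function of $z$ exceeds its mean by at most $O(\sqrt u)$ with probability at least $1-2e^{-u}$.
- **T3** A $c\times k$ random sign matrix has expected spectral norm $O(\sqrt c+\sqrt k)$ (Vershynin, 2018). A symmetric $n\times n$ random sign matrix with zero diagonal has norm at most $3\sqrt n$ with probability $1-o(1)$ (Füredi and Komlós, 1981).
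- **T4** (Tropp, 2012). For independent $0\preceq X_i\preceq I$ and fixed symmetric $Z$,
$$\mathbb E\operatorname{tr}\exp\Big(Z+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(Z+(e-1)\sum_i\mathbb EX_i\Big).$$
- **T5** (matrix Chernoff; Tropp, 2012). There is an absolute constant $C_0$ with the following property. Let $V\in\mathbb R^{n\times h}$ have orthonormal columns and rows $v_i$, and let $p_i\ge\min\{1,C_0\|v_i\|^2\log(20h)\}$. Let $\Omega$ be diagonal with independent entries, equal to $1/p_i$ with probability $p_i$ and zero otherwise. Then $\frac12I\preceq V^T\Omega V\preceq2I$ with probability at least $0.9$.

## 4 Lower Bounds for the Fast Model

### 4.1 Optimization Perspective

The fast model is the Nyström method plus a correction. The correction is a ridge regression whose penalty is given by the landmark weights.

**Lemma 1.** *Let $(P,S)$ be admissible and $\Pi=C(S^TC)^\dagger S^T$. Then $\Pi x$ is the unique $u\in\operatorname{range}(C)$ minimizing $\|S^T(x-u)\|$, and*

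$$\tilde K=\Pi K\Pi^T=K\langle\mathcal P\rangle+\Pi(K/\mathcal P)\Pi^T .$$

*Suppose also that $K\succ0$. Let $H=C(P^TKP)^{-1}$ with $P$ unscaled, and let $\mathcal T=\mathcal S\setminus\mathcal P$. Let $\Lambda$ and $D$ be the diagonal matrices of weights on $\mathcal P$ and $\mathcal T$. Then*

$$\tilde K=K\langle\mathcal P\rangle+HM\,(K/\mathcal P)_{\mathcal T,\mathcal T}\,M^TH^T,\qquad M=(\Lambda+H_{\mathcal T}^TDH_{\mathcal T})^{-1}H_{\mathcal T}^TD .\tag{2}$$

**Proof.** Admissibility gives uniqueness and $\Pi C=C$, so $\Pi$ fixes the columns of $K\langle\mathcal P\rangle$. If $K\succ0$, then $H$ is a basis of $\operatorname{range}(C)$ with $H_{\mathcal P}=I$, and $\Pi=H(H^TSS^TH)^{-1}H^TSS^T$. The columns of $\Pi$ indexed by $\mathcal T$ form $HM$. Its other columns either vanish or multiply zero rows of $K/\mathcal P$. ∎

In particular the scaling of $P$ is irrelevant, and we take $P$ unscaled from now on.

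### 4.2 Unscaled Sampling

Without scaling, the penalty is too strong, and the correction misses eigenvalues of moderate size.

**Theorem 2 (Unscaled Lower Bound).** *Let $0<\epsilon\le1$, let $k$ divide $n$, and let $n\ge k/\epsilon^3$. There is an $n\times n$ matrix $K\succ0$ such that every accurate pair with $S$ unscaled and $\mathcal P\subset\mathcal S$ satisfies*

$$cs>\frac{nk}{6400\,\epsilon}.$$

*Consequently $nc+s^2\ge(ncs)^{2/3}\gtrsim n^{4/3}(k/\epsilon)^{2/3}$.*

The cases $s=c$ and $s=n$ recover the known bounds for the Nyström method and the prototype model.

**Remark 3.** On the same matrix, for small $\epsilon$, suitable weights give an accurate pair with $c=O(k/\epsilon)$ and $s=c+k$. Appendix A gives the weights. They encode the missing eigenvalue, and a lower bound under A2 has to rule out every such encoding.

### 4.3 Arbitrary Weights

**Theorem 4 (Main Result).** *There are absolute constants $\epsilon_0,\kappa>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $(\epsilon^{-1}\log n)^{20}\le k\le n^{1/20}$. There is an $n\times n$ matrix $K\succ0$ such that every accurate pair satisfies $c\ge\kappa k/\epsilon$, and also*

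$$c^3s^2\ge\kappa\,\frac{nk^4}{\epsilon^5}\qquad\text{or}\qquad c>\kappa\,\frac{k}{\epsilon^{4/3}} .$$

*Consequently $nc+s^2\gtrsim nk/\epsilon^{5/4}$.*

The last statement follows from $nc+s^2\ge(n^3c^3s^2)^{1/4}$. The matrix is fixed before $P$ and $S$, so the theorem covers every selection algorithm. It does not assume $\mathcal P\subset\mathcal S$. We have not optimized the exponent 20.

The following heuristic explains the trade-off. Up to scaling, the hard matrix is the identity, plus noise with entries of order $n^{-1/2}$, plus $k$ eigenvalues of order $\sqrt{\epsilon n/k}$. Write $c=wk/\epsilon$. Then $H$ has $k$ signal directions with squared singular value of order $w$, and about $c$ noise directions with squared singular value of order one.

A penalty that preserves the signal can shrink the noise by a factor of only $w$ on each side. Meanwhile the sampled block overcounts the diagonal by $n/s$. The resulting squared error is $c(n/s)^2w^{-4}$, and requiring it to be at most $\epsilon n$ gives the stated curve. Appendix B proves that nonuniform weights and specially chosen indices do no better.

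## 5 A Matching Construction

**Theorem 5.** *Let $K$ be any $n\times n$ SPSD matrix, $0<\epsilon\le1$, and $n\ge(k/\epsilon)^8$. Let $\ell=\log(40k/\epsilon)$ and $1\le w\le\epsilon^{-1/4}$. There is an accurate pair with $\mathcal P\subset\mathcal S$ and*

$$c\lesssim\frac k\epsilon\,(w+\ell),\qquad s^2\lesssim\frac{nk}{\epsilon}\Big(\frac1{\epsilon w^3}+\ell\Big).$$

For $w\ge\ell$ this gives $c^3s^2\lesssim nk^4/\epsilon^5$. For $w=\epsilon^{-1/4}$ it gives

$$nc+s^2\lesssim nk\epsilon^{-5/4}+nk\epsilon^{-1}\log k .$$

Hence the entry bound of Theorem 4 is tight up to a factor $O(\log k)$ throughout its range. It is tight up to a constant when $\log k\le\epsilon^{-1/4}$, for example when $k=\lceil\epsilon^{-21}\rceil$ and $n=k^{20}$.

The construction has three steps.

1. Give very large weight to columns on which the plain Nyström method makes good progress.
2. Sample further landmarks by squared norms and leverage scores, and tune their weights to act as a ridge penalty.
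3. Sample the rest of $\mathcal S$ by residual diagonal entries and leverage scores.

The two sampling rules in step 2 come from Frieze, Kannan, and Vempala (2004) and Drineas, Mahoney, and Muthukrishnan (2008). The construction uses the eigendecomposition of $K$, as A1 permits. It establishes the limit of the model and is not a sublinear time selection algorithm.

## 6 Concluding Remarks

The entry count of the fast model can be lowered from $nk^2/\epsilon^3$ to about $nk/\epsilon^{5/4}$, and no further. Reaching $nk/\epsilon$ requires changing the formula for $U$. Scaling, which WZZ needed for their analysis but advised against in practice, is necessary for worst-case linear cost when $\mathcal P\subset\mathcal S$.

We have not settled the case of constant $k$ with arbitrary weights. We also leave open the tightness of Theorem 2 and the need for the logarithm in Theorem 5.

## Appendix A. Proof of Theorem 2

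Let $p=n/k$ and $a=10\sqrt{\epsilon k/n}$. Let $K$ be block diagonal with $k$ blocks $I_p+a\mathbf 1\mathbf 1^T$. Then $\|K-K_k\|_F^2=n-k$, and the model acts on each block separately.

Consider a block with $c_i$ landmarks of weight $\lambda$ and $s_i-c_i$ other indices of weight one. Put

$$\rho=\frac a{1+ac_i},\qquad t=(s_i-c_i)c_i\rho^2 .$$

Off the landmarks, every entry of $H$ equals $\rho$, and the residual is $I+\rho\mathbf 1\mathbf 1^T$. Hence $M=\frac{\rho}{\lambda+t}\mathbf 1\mathbf 1^T$. By (2), the error on the rows and columns outside the landmarks is

$$I_{p-c_i}+\rho(1-\theta)\mathbf 1\mathbf 1^T,\qquad\theta=\frac{t(t+c_i\rho)}{(\lambda+t)^2}.$$

Now let $\lambda=1$ and suppose $cs\le nk/(6400\epsilon)$. Then $c\le\sqrt{cs}\le\epsilon n/80$. At least $k/2$ blocks have both $c_i\le4c/k$ and $s_i\le4s/k$.

In such a block $a^2c_is_i\le1/4$. Thus $ac_i\le1/2$, $t\le1/4$, $\theta\le3/16$, and $\rho(1-\theta)\ge a/2$. Since $p-c_i\ge p/2$, the squared error of the block is at least $p-c_i+p^2a^2/16$.

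Every other block has squared error at least $p-c_i$, because its eigenvalues are at least one and its approximation has rank at most $c_i$. Altogether,

$$\|K-\tilde K\|_F^2\ge n-c+kp^2a^2/32\ge n-c+3\epsilon n>(1+\epsilon)(n-k).\qquad∎$$

For Remark 3, take $c_i=\lceil4/\epsilon\rceil$, $s_i=c_i+1$, and $\lambda=\sqrt{t(t+c_i\rho)}-t$. Then $\theta=1$, and (2) gives squared error

$$(p-c_i)(1+2/c_i)+(c_i\rho)^{-2}\le(1+\epsilon)(p-1)$$

in each block.

## Appendix B. Proof of Theorem 4

Put $\ell=\log n$ and $r=\lfloor k/20\rfloor$, so that $\ell/\epsilon\le k^{1/20}$. Terms written $o(1)$ tend to zero uniformly as $\epsilon_0\to0$. Choose $\beta$ with

$$10^4\sqrt{\epsilon/k}\le\beta\le2\cdot10^4\sqrt{\epsilon/k},\qquad1/\beta\in\mathbb Z+\tfrac12 .$$

Let $G$ be a symmetric $n\times n$ random sign matrix with zero diagonal. Let $X$ be an independent $n\times k$ random sign matrix with rows $x_i$. Define

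$$K=E+\beta XX^T,\qquad E=4\sqrt n\,I+G .$$

The entries of $G+\beta XX^T$ have magnitude at most $\sqrt k$. Because $1/\beta$ is a half-integer, the off-diagonal entries have magnitude at least $\beta/2$.

### B.1 Key Lemma

Given $\mathcal P$, write $Y=X_{\mathcal P}$. For $t\notin\mathcal P$, write $g_t=G_{\mathcal P,t}$ and $z_t=(g_t;x_t)\in\{\pm1\}^{c+k}$.

**Lemma 6.** *Some realization of $(G,X)$ satisfies the following, simultaneously for all $\mathcal P$ with $k\le c\le k^{1.1}$.*

- (a) $\|G\|_2\le3\sqrt n$ and $\frac n2I\preceq X^TX\preceq2nI$.
- (b) $\|Y\|_2\lesssim\sqrt{c\ell}$ and $\|Y\|_{S_8}\lesssim k^{1/8}\sqrt c$.
- (c) $\big\|\sum_{t\notin\mathcal P}\omega_t(z_tz_t^T-I)\big\|_F\lesssim\ell\,(\|\omega\|_1+c^2\|\omega\|_\infty)$ for all $\omega\ge0$.
- (d) $\sum_{t\in\mathcal J}\|Y^TAg_t\|^2\lesssim kr\|A\|_F^2$ for all diagonal $A$ and all $r$-sets $\mathcal J$ disjoint from $\mathcal P$.
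- (e) $\|K_{\mathcal I,\mathcal J}\|_F^2\ge r^2/4$ for all disjoint $r$-sets $\mathcal I,\mathcal J$.

**Proof.** We show that each item holds with probability $1-o(1)$.

(a) Use T3 for $G$, and Hoeffding's inequality for the entries of $X^TX$. Hoeffding's inequality also gives $|x_i^Tx_j|\le3\sqrt{k\ell}$ for all $i\ne j$.

(b) By T3 the two expectations are $O(\sqrt c)$ and $O(k^{1/8}\sqrt c)$. Apply T2 with $u=2c\ell$, take a union bound over $\mathcal P$, and use $\sqrt\ell\le k^{1/8}$.

(c) Fix $\mathcal P$, a disjoint set $\mathcal J$ with $|\mathcal J|\le c^2$, and a symmetric $\Psi$ with $\|\Psi\|_F=1$. Apply T1 to $I_{\mathcal J}\otimes\Psi$, with $u$ a large multiple of $c^2\ell$. This gives

$$\Big|\sum_{t\in\mathcal J}(z_t^T\Psi z_t-\operatorname{tr}\Psi)\Big|\lesssim c^2\ell .$$

A union bound over $\mathcal P$, $\mathcal J$, and a $\frac12$-net of at most $5^{4c^2}$ matrices $\Psi$ gives $\|\sum_{t\in\mathcal J}(z_tz_t^T-I)\|_F\lesssim c^2\ell$. The vector $\omega/(\|\omega\|_\infty+c^{-2}\|\omega\|_1)$ is a convex combination of indicators of such sets $\mathcal J$.

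(d) Condition on $X$ and let $\|A\|_F=1$. The diagonal of $AYY^TA$ contributes exactly $kr$ to the sum. The off-diagonal part has Frobenius norm at most $3\sqrt{k\ell}$. By T1 with $u$ a large multiple of $c\ell$, it contributes $O(\sqrt{k\ell}\,c\ell)\le kr$. Take a union bound over $\mathcal P$, $\mathcal J$, and a $\frac12$-net of at most $5^c$ matrices $A$. The net suffices because the square root of the sum is a seminorm in $A$.

(e) Given $X$, the $r^2$ entries are independent, and each has magnitude at least one with probability at least $1/2$. The failure probability is at most $e^{-r^2/8}$ for each of at most $n^{2r}$ pairs. ∎

### B.2 Proof of the Theorem

Fix this realization, so that $\sqrt nI\preceq E\preceq7\sqrt nI$, and fix an accurate pair. We may assume $c\le k^{1.1}$, since otherwise $c>k/\epsilon^2$.

Write $[Z]_j=\sigma_{jr+1}(Z)$. We repeatedly use

$$[Z+Z']_{i+j}\le[Z]_i+[Z']_j,\qquad[ZZ']_{i+j}\le[Z]_i[Z']_j,\qquad[Z]_1\le r^{-1/p}\|Z\|_{S_p}.$$

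Let $\mathcal T=\mathcal S\setminus\mathcal P$, and denote the weights on $\mathcal P$ and $\mathcal T$ by $\Lambda$ and $16nD$. Put

$$W=\frac{K_{\mathcal P,\mathcal P}}{4\sqrt n},\qquad B=K_{\mathcal T,\mathcal P}=G_{\mathcal T,\mathcal P}+\beta X_{\mathcal T}Y^T,\qquad\hat B=BW^{-1}.$$

The entry bounds give $\|W^{-1}-I\|_2\le k^{-8.4}$. The rows of $B$ have norm at most $\sqrt{ck}$, so the rows of $\hat B-B$ have norm at most $k^{-7}$.

With $R=(K/\mathcal P)_{\mathcal T,\mathcal T}$, formula (2) becomes

$$\tilde K=K\langle\mathcal P\rangle+CW^{-1}\Phi\Phi^TW^{-1}C^T,\qquad\Phi=MR^{1/2},\qquad M=(\Lambda+\hat B^TD\hat B)^{-1}\hat B^TD .\tag{3}$$

By (1),

$$\sqrt nI\preceq R\preceq7\sqrt nI+\beta X_{\mathcal T}X_{\mathcal T}^T .\tag{4}$$

**Step 1: consequences of accuracy.** Let $\Delta=\tilde K-\beta XX^T$, which has rank at most $c+k$. Since $\|K-K_k\|_F^2\le\|E\|_F^2\le17n^2$, R1 gives

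$$\|\Delta\|_F^2\le17\epsilon n^2+2\langle E,\Delta\rangle\le17\epsilon n^2+14\sqrt{n(c+k)}\,\|\Delta\|_F .$$

Thus $\|\Delta\|_F\le5\sqrt\epsilon\,n$. On the landmarks, (3) gives $16n\,\Phi\Phi^T=(\Delta-E)_{\mathcal P,\mathcal P}\preceq\Delta_{\mathcal P,\mathcal P}$. Together with (4), this yields

$$\|\Phi\|_{S_4}\le\epsilon^{1/4},\qquad\|M\|_{S_4}\le(\epsilon/n)^{1/4}.\tag{5}$$

Next, $\|C\|_2\le k\sqrt n$. Hence $\|K\langle\mathcal P\rangle\|_2\le k^2\sqrt n=o(\beta n)$ and $\|CW^{-1}-\beta XY^T\|_2\le8\sqrt n$. It follows that

$$\frac{\beta n}2\le[\beta XX^T]_{10}\le[\Delta]_1+[\tilde K]_9\le5n\sqrt{\frac\epsilon r}+o(\beta n)+\Big(\beta\sqrt{2n}\,[Y^T\Phi]_8+8\sqrt n\,\big(\tfrac\epsilon r\big)^{1/4}\Big)^2 .$$

Since $\sqrt{\epsilon/r}\le5\cdot10^{-4}\beta$, we obtain

$$\beta\,[Y^T\Phi]_8^2\ge1/10 .\tag{6}$$

In particular $|\mathcal T|>r$. Also $[Y^T\Phi]_8^2\le[Y]_1^2[\Phi]_1^2\lesssim c\beta$, so (6) proves $c\gtrsim k/\epsilon$. Hence $c\ge k$, and all of Lemma 6 applies.

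Put $w=c\epsilon/k\gtrsim1$. From now on assume $c\le\kappa k/\epsilon^{4/3}$, which means $\epsilon w^3\le\kappa^3\le1$. The implied constants below do not depend on $\kappa$.

**Step 2: the normal equations.** Let $\tau=\operatorname{tr}D$ and $A=(\Lambda+\tau I)^{-1}$, so that $\tau\|A\|_2\le1$. By (3),

$$A(\Lambda+\hat B^TD\hat B)M=A\hat B^TD .$$

The factor in front of $M$ has norm $O(ck)$, and every entry of $\hat B$ has magnitude at least $\beta/4$. By (5),

$$\|A\|_2\|D\|_2\lesssim ck\beta^{-1}n^{-1/4}\le c^{-2}.$$

For diagonal $D'$ with $0\preceq D'\preceq D$, define $\Gamma(D')=\sum_tD'_{tt}(z_tz_t^T-I)$. Lemma 6(c) now gives

$$\|A\|_2\,\|\Gamma(D')\|_F\lesssim\ell .\tag{7}$$

The columns of $B^T$ are $Jz_t$, where $J=[\,I,\ \beta Y\,]$ satisfies $\|J\|_2^2\lesssim w\ell$. Therefore

$$\hat B^TD\hat B=\tau(I+\beta^2YY^T)+\Xi,\qquad\Xi=J\Gamma(D)J^T+(\hat B^TD\hat B-B^TDB),$$

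and $\|A\Xi\|_F\lesssim w\ell^2$. The normal equations become

$$(I+\tau\beta^2AYY^T+A\Xi)\,M=A\hat B^TD .\tag{8}$$

**Step 3: the weights are small.** Apply Hölder's inequality to (8), using Lemma 6(b), (5), and $\epsilon w^3\le1$:

$$\|A\hat B^TD\|_F\lesssim(c^{1/4}+wk^{1/4}+w\ell^2)\|M\|_{S_4}\lesssim(c\epsilon/n)^{1/4}.$$

Form $A'$ by capping the diagonal entries of $A$ at the $r$-th largest one. Form $D'$ from $D$ in the same way, and put $\theta=\|A'\|_F\|D'\|_F$.

The diagonals of $A'^2/\|A'\|_F^2$ and $D'^2/\|D'\|_F^2$ are probability vectors with entries at most $1/r$. They are therefore mixtures of uniform distributions on $r$-sets. Lemma 6(d) and (e) give

$$\|Y^TA'G_{\mathcal P,\mathcal T}D'\|_F\lesssim\sqrt k\,\theta,\qquad\|A'B^TD'\|_F\ge\theta/2 .\tag{9}$$

We also have $\|A'(\hat B-B)^TD'\|_F\le k^{-7}\theta$ and $\|A'\hat B^TD'\|_F\le\|A\hat B^TD\|_F$. Hence

$$\theta^2\lesssim\sqrt{c\epsilon/n}.\tag{10}$$

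**Step 4: small weights miss the signal.** Multiply (8) by $Y^T$ on the left and by $R^{1/2}$ on the right:

$$(I+\tau\beta^2Y^TAY)\,Y^T\Phi=Y^TA\hat B^TDR^{1/2}-Y^TA\Xi\Phi .$$

The first factor on the left is at least $I$. The last term satisfies

$$\beta\,[Y^TA\Xi\Phi]_1^2\lesssim\beta\cdot\frac{c\ell}k\cdot w^2\ell^4\cdot\sqrt\epsilon\lesssim\frac{w^3\ell^5}{\sqrt k}=o(1).$$

Let $Z=Y^TA'\hat B^TD'$. It differs from $Y^TA\hat B^TD$ by a matrix of rank at most $2r$. So (4) and (6) imply

$$1\lesssim\beta\sqrt n\,[Z]_3^2+\beta^2[ZX_{\mathcal T}]_2^2 .\tag{11}$$

To bound the first term, expand

$$Z=Y^TA'\big(G_{\mathcal P,\mathcal T}+(\hat B-B)^T\big)D'+\beta\,(Y^TA'Y)(X_{\mathcal T}^TD').$$

The first summand has Frobenius norm $O(\sqrt k\,\theta)$ by (9). For the second,

$$[Y^TA'Y]_1\le\frac kr\operatorname{tr}A'\lesssim\sqrt c\,\|A'\|_F,\qquad[X_{\mathcal T}^TD']_1\lesssim\|D'\|_F .$$

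Thus $[Z]_3\lesssim(1+\beta\sqrt c)\theta\lesssim\sqrt w\,\theta$.

To bound the second term of (11), expand

$$ZX_{\mathcal T}=\beta\operatorname{tr}(D')\,Y^TA'Y+Y^TA'\Big(J\,\Gamma(D')\begin{bmatrix}0\\I_k\end{bmatrix}+(\hat B-B)^TD'X_{\mathcal T}\Big).$$

Here $\operatorname{tr}D'\le\sqrt s\,\|D'\|_F$. By (7), the second summand has Frobenius norm $O(\sqrt{cw}\,\ell^2)$. Hence

$$\beta\,[ZX_{\mathcal T}]_2\lesssim\beta^2\sqrt{cs}\,\theta+w\ell^2/\sqrt k=\beta^2\sqrt{cs}\,\theta+o(1).$$

Substituting these bounds and (10) into (11) gives

$$1\lesssim\sqrt{\epsilon w^3}+\sqrt{\frac{\epsilon^5c^3s^2}{nk^4}} .$$

The first term is at most $\kappa^{3/2}$. Taking $\kappa$ small proves the theorem. ∎

## Appendix C. Proof of Theorem 5

Write $\operatorname{tail}(K)=\|K-K_k\|_F^2$. Let $\kappa>0$ be a small absolute constant; implied constants in Section C.1 do not depend on it. Set

$$\lambda_0^2=\frac\epsilon k,\qquad\lambda^2=\kappa\lambda_0^2,\qquad\bar c=\frac{w+\ell}{\lambda^2},\qquad\gamma=\frac{\kappa\epsilon}{\bar c},\qquad m=\Big\lceil\frac{3\epsilon}\gamma\Big\rceil,$$

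$$\mu^2=\frac{\lambda^2}w,\qquad\nu=\kappa\epsilon w,\qquad\delta=\kappa\epsilon,\qquad b^2=\kappa^2\lambda^2\min\{\epsilon w^3,1/\ell\}.$$

Split $K=L+E$, where $L$ carries the $h$ eigenvalues above $\lambda_0$. Let $V$ hold their orthonormal eigenvectors, with rows $v_i$. Define

$$\Psi(K)=\sum_i\min\{\sigma_i^2(K),\lambda_0^2\}=h\lambda_0^2+\|E\|_F^2\le\operatorname{tail}(K)+\epsilon .$$

Call $K$ *stable* if $\|E\langle\mathcal P\rangle\|_F^2\le\gamma|\mathcal P|$ whenever $|\mathcal P|\le m$.

### C.1 Key Lemma

**Lemma 7.** *If $K$ is stable and $\operatorname{tail}(K)\le1$, there is an admissible pair with $c\lesssim\bar c$, $s\lesssim\sqrt n/b+\bar c^2/\delta^2$, and $\|K-\tilde K\|_F^2<\Psi(K)+\epsilon$.*

**Proof.** Note that $\|E\|_F^2\le2$ and $h\le2k/\epsilon$.

**Step 1: landmarks.** Let $E_i$ be the $i$-th column of $E$. Stability for singletons gives $\|E_i\|^4\le\gamma E_{ii}^2$. Hence $\|E_i\|^2\le\gamma\le\kappa\epsilon\mu^2$. Put $i$ in $\mathcal P$ independently with probability

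$$p_i=\max\big\{\|E_i\|^2/\mu^2,\ \min\{1,C_0\ell\|v_i\|^2\}\big\},$$

and define $\Omega$ as in T5.

Call a landmark *regular* if $p_i=\|E_i\|^2/\mu^2$. Let $\Lambda$ be the $n\times n$ diagonal matrix with $\Lambda_{ii}=\lambda^2p_i/E_{ii}^2$ at regular landmarks and zero elsewhere. Then $p_i\Lambda_{ii}\le\lambda^2\gamma/\mu^4\le\nu$, so $\Lambda\preceq\nu\Omega$.

Let $E^\circ$ be the off-diagonal part of $E$. We claim that some outcome satisfies all of the following.

- (i) $|\mathcal P|\lesssim\bar c$, and $O(h\ell)$ landmarks are not regular.
- (ii) $\frac12I\preceq V^T\Omega V\preceq2I$.
- (iii) $\|\Omega^{1/2}E^\circ\Omega^{1/2}\|_F\lesssim1$.
- (iv) $\|(I+\Lambda)^{1/2}E\Omega V\|_F^2\lesssim h\lambda^2$.
- (v) $E\Omega E\preceq2E^2+\mu^2\Gamma$ for some $\Gamma\succeq0$ with $\operatorname{tr}\Gamma^4\lesssim\mu^{-2}$.

Item (ii) is T5. By Markov's inequality it suffices to bound the other quantities in expectation. This is immediate for (i) and (iii).

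For (iv), $EV=0$ gives $E\Omega V=E(\Omega-I)V$. So $\mathbb E\|E\Omega V\|_F^2\le\sum_j\|E_j\|^2\|v_j\|^2/p_j\le h\mu^2$. Given $i\in\mathcal P$, the $i$-th row has expected squared norm at most

$$E_{ii}^2\|v_i\|^2/p_i^2+\sum_{j\ne i}E_{ij}^2\|v_j\|^2/p_j .$$

Multiplying by $p_i\Lambda_{ii}$ and summing gives $\mathbb E\|\Lambda^{1/2}E\Omega V\|_F^2\le h\lambda^2+\nu h\mu^2$.

For (v), let $\Gamma$ be the positive part of $Z=(E\Omega E-2E^2)/\mu^2$. The summands $\Omega_{ii}E_iE_i^T/\mu^2$ have norm at most one, so T4 gives $\mathbb E\operatorname{tr}e^Z\le n$. Since $\max(x,0)^4\le24(e^x-1-x)$,

$$\mathbb E\operatorname{tr}\Gamma^4\le-24\,\mathbb E\operatorname{tr}Z\le48/\mu^2 .$$

Fix such an outcome, and put $N=E\langle\mathcal P\rangle$ and $R=E/\mathcal P$. For small $\kappa$ we have $|\mathcal P|\le m$, so $\|N\|_F^2\lesssim\kappa\epsilon$.

**Step 2: the sketch.** Let $U\in\mathbb R^{n\times d}$, with rows $u_i$, be an orthonormal basis of

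$$\mathcal U=\operatorname{range}[V,EP]=\operatorname{range}[V,C].$$

Then $d\lesssim\bar c$. Put $q_i=\min\{1,\max\{R_{ii}/b,\ d\|u_i\|^2/\delta^2\}\}$. Let $D$ be diagonal with independent entries, equal to $1/q_i$ with probability $q_i$ and zero otherwise. Its expected support size is at most $\sqrt{2n}/b+d^2/\delta^2$.

Indices with $q_i=0$ give zero rows of $U$ and $R$ and can be ignored. For the others, $\xi_i=D_{ii}-1$ has mean zero and

$$\|u_i\|^2\,\mathbb E\xi_i^2\le\delta^2/d,\qquad R_{ii}|\xi_i|\le b,\qquad R_{ii}\,\mathbb E\xi_i^2\le b .$$

By independence, each of the following four matrices has expected squared Frobenius norm $O(\delta^2)$:

$$U^T(D-I)U,\quad U^T(D-I)R,\quad\sum_{i\ne j}\xi_i\xi_jR_{ij}u_iu_j^T,\quad\sum_i(\xi_i^2-\mathbb E\xi_i^2)R_{ii}u_iu_i^T .$$

Let $B=\operatorname{diag}(R_{ii}\mathbb E\xi_i^2)$, so that $0\preceq B\preceq bI$. By Markov's inequality we can fix $D$ of the required support size with

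$$\|U^TDU-I\|_F\lesssim\delta,\qquad\|U^T(DRD-R-B)U\|_F\lesssim\delta .\tag{12}$$

Take $SS^T=D+\Lambda$. By (12) the pair is admissible. On $\mathcal U$, the map $\Pi$ is an orthogonal projection for the form $D+\Lambda$. Hence

$$\|\Pi u\|^2,\ \|(I-\Pi)u\|^2\le2u^T(I+\Lambda)u\qquad(u\in\mathcal U).\tag{13}$$

Let $F=\sum_jf_jf_j^T$, where the $f_j$ form a $(D+\Lambda)$-orthonormal basis of $\operatorname{range}(C)$. The sum does not depend on the basis. We have $\Pi=F(D+\Lambda)$ and $\|F\|_2\le1.1$.

**Step 3: error decomposition.** Put

$$\tilde R=\Pi R\Pi^T,\qquad\Delta=\Pi(L+N)\Pi^T-L,\qquad g=\|F^{1/2}RF^{1/2}\|_F .$$

Since $\Lambda R=0$, we have $\tilde R=FDRDF$. By (12), this is within $O(\delta)$ of $FRF+FBF$. Therefore

$$\langle E,\tilde R\rangle\ge\langle R,\tilde R\rangle\ge g^2-O(\delta),\qquad\|\tilde R\|_F\le1.1g+b\|F^2\|_F+O(\delta).$$

Also $\langle E,\Delta\rangle\ge0$, because $EL=0$. Expanding $K-\tilde K=E-\tilde R-\Delta$ gives

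$$\|K-\tilde K\|_F^2\le\|E\|_F^2-\tfrac12g^2+O\big(\delta+\|\Delta\|_F^2+b^2\operatorname{tr}F^4\big).\tag{14}$$

**Step 4: the term $\Delta$.** We start with a standard range-finder identity (Halko, Martinsson, and Tropp, 2011). Let $Y=\Omega V(V^T\Omega V)^{-1}$. The columns of $KYV^T=L+EYV^T$ lie in $\operatorname{range}(C)$, so

$$(I-\Pi)L=-(I-\Pi)EYV^T .$$

By (13), (ii), and (iv), this matrix has squared Frobenius norm $O(h\lambda^2)$. Moreover $\|\Pi V\|_2\lesssim1$, by (13), (ii), and $\Lambda\preceq\nu\Omega$. Hence

$$\|L-\Pi L\Pi^T\|_F^2=\|(I-\Pi)L+\Pi VV^TL(I-\Pi)^T\|_F^2\lesssim h\lambda^2 .$$

On $\mathcal U$ the map $I-\Pi$ has rank at most $h$. So $\Pi N\Pi^T-N$ has rank at most $2h$. Let $\|\cdot\|_{(2h)}$ be the Euclidean norm of the $2h$ largest singular values. The triangle inequality gives

$$\|\Pi N\Pi^T\|_F\le2\|N\|_F+\|\Pi N\Pi^T\|_{(2h)}.$$

By (13), $N^{1/2}\Pi^T\Pi N^{1/2}\preceq2N+2N^{1/2}\Lambda N^{1/2}$. Since $N$ and $E$ agree on the landmarks,

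$$\|\Pi N\Pi^T\|_F\le4\|N\|_F+2\|\Lambda^{1/2}E\Lambda^{1/2}\|_{(2h)} .$$

The diagonal entries of the last matrix equal $\lambda\sqrt{p_i\Lambda_{ii}}\le\lambda$. Its off-diagonal part has Frobenius norm $O(\nu)$ by (iii). As $\nu^2\le\kappa\epsilon$, we conclude that

$$\|\Delta\|_F^2\lesssim\kappa(h\lambda_0^2+\epsilon).\tag{15}$$

**Step 5: the term $\operatorname{tr}F^4$.** The matrix $T=\Lambda^{1/2}E^\circ\Omega^{1/2}$ has $\|T\|_F^2\lesssim\nu$. Consider the vectors $z$ that

- are supported on the regular landmarks,
- satisfy $V^T\Omega^{1/2}z=0$, and
- are orthogonal to the right singular vectors of $T$ with singular value above $\lambda/2$.

The corresponding vectors $u=K\Omega^{1/2}z=E\Omega^{1/2}z$ form a subspace $\mathcal C_0\subset\operatorname{range}(C)$ of codimension $j\lesssim h\ell+\nu/\lambda^2$. For them $\Lambda^{1/2}u=\lambda z+Tz$, so $u^T\Lambda u\ge\lambda^2\|z\|^2/4$.

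Define $F_0$ from $\mathcal C_0$ as $F$ was defined from $\operatorname{range}(C)$. Then $F_0\preceq F$ and $\operatorname{rank}(F-F_0)=j$. For every $x$,

$$x^TF_0x=\max_{u\in\mathcal C_0}\big(2x^Tu-u^T(D+\Lambda)u\big)\le4\lambda^{-2}\,x^TE\Omega Ex .$$

By (v) and $E^2\preceq\lambda_0E$, it follows that $F_0\preceq8\lambda_0\lambda^{-2}E+4\Gamma/w$. Take the inner product with $F_0^3$ and apply Hölder's inequality. With $f=\|F_0\|_{S_4}$,

$$f^4\le8\lambda_0\lambda^{-2}f^2\,\|F_0^{1/2}EF_0^{1/2}\|_F+4f^3\|\Gamma\|_{S_4}/w .$$

Here $\|F_0^{1/2}EF_0^{1/2}\|_F\le\|F^{1/2}EF^{1/2}\|_F\le g+1.1\|N\|_F$. Since $\operatorname{tr}F^4\lesssim j+f^4$, we get

$$b^2\operatorname{tr}F^4\lesssim b^2\Big(h\ell+\frac\nu{\lambda^2}+\frac{\lambda_0^2}{\lambda^4}(g^2+\kappa\epsilon)+\frac1{\lambda^2w^3}\Big)\lesssim\kappa(h\lambda_0^2+\epsilon+g^2).\tag{16}$$

The last step uses the definition of $b$ and $\epsilon w^4\le1$. Insert (15) and (16) into (14) and take $\kappa$ small. The squared error is then below $\|E\|_F^2+h\lambda_0^2+\epsilon$. ∎

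### C.2 Proof of the Theorem

If $\operatorname{tail}(K)=0$, the Nyström method is exact with at most $k$ columns. Otherwise normalize so that $\operatorname{tail}(K)=1$.

We show that every SPSD $K$ with $\operatorname{tail}(K)\le1$ has an admissible pair of the stated size with squared error below $\operatorname{tail}(K)+2\epsilon$. Applying this with $\epsilon/2$ gives R1. Adding a sufficiently small weight to each landmark then ensures $\mathcal P\subset\mathcal S$, by continuity.

**Passing to a residual.** Let $K'=K/\mathcal P_0$, and take an admissible pair for $K'$ with landmarks $\mathcal P$ and projection $\Pi'$. For $K$, use the landmarks $\mathcal P_0\cup\mathcal P$ and add weight $t>0$ on $\mathcal P_0$.

The new column space is $\operatorname{range}(KP_0)+\operatorname{range}(K'P)$. Its vectors that vanish on $\mathcal P_0$ form exactly $\operatorname{range}(K'P)$, so the new pair is admissible.

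Let $x$ vanish on $\mathcal P_0$. The minimizers $\Pi_tx$ of Lemma 1 stay bounded as $t\to\infty$. Every limit point vanishes on $\mathcal P_0$ and solves the problem defining $\Pi'x$. Hence

$$K-\tilde K=K'-\Pi_tK'\Pi_t^T\longrightarrow K'-\Pi'K'\Pi'^T .$$

A strict error bound for $K'$ therefore transfers to $K$, at the price of $|\mathcal P_0|$ more indices.

**Reaching a stable residual.** Choose $\mathcal P_0$ to minimize $\Psi(K/\mathcal P_0)+\gamma|\mathcal P_0|$ subject to $|\mathcal P_0|\le2m$. Let $K'=K/\mathcal P_0\preceq K$.

*Case 1: $|\mathcal P_0|<m$.* Let $E$, $V$, and $h$ refer to $K'$, and let $|\mathcal P|\le m$. Choose a minimizer $y(x)$ in (1) for $E$ that is linear in $x$. On the subspace where $V^T(x+Py(x))=0$, we have $x^T(K'/\mathcal P)x\le x^T(E/\mathcal P)x$. This subspace has codimension at most $h$, so $\sigma_{h+i}(K'/\mathcal P)\le\sigma_i(E/\mathcal P)$. Thus

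$$\Psi(K'/\mathcal P)\le h\lambda_0^2+\|E/\mathcal P\|_F^2\le\Psi(K')-\|E\langle\mathcal P\rangle\|_F^2 .$$

Since $K'/\mathcal P=K/(\mathcal P_0\cup\mathcal P)$, minimality gives $\Psi(K'/\mathcal P)\ge\Psi(K')-\gamma|\mathcal P|$. Hence $K'$ is stable. Lemma 7 gives squared error below $\Psi(K')+\epsilon\le\operatorname{tail}(K)+2\epsilon$.

*Case 2: $|\mathcal P_0|\ge m$.* Comparison with the empty set gives $\Psi(K)-\Psi(K')\ge3\epsilon$. The first $k$ eigenvalues account for at most $\epsilon$ of this decrease, and no eigenvalue increases. Therefore

$$\operatorname{tail}(K')\le\operatorname{tail}(K)-2\epsilon ,$$

and in particular $2\epsilon\le1$. Repeat the argument on $K'$ with tolerance $2\epsilon$ and with $\min\{w,(2\epsilon)^{-1/4}\}$ in place of $w$. The resulting squared error is below $\operatorname{tail}(K')+4\epsilon\le\operatorname{tail}(K)+2\epsilon$.

**Counting.** The tolerance doubles in each round and never exceeds one, so the process ends in Case 1. The parameter $\bar c$ at least halves in each round, and $b$ does not decrease. In terms of the initial parameters,

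$$c\lesssim(w+\ell)\frac k\epsilon\lesssim\Big(\frac k\epsilon\Big)^{5/4},\qquad s^2\lesssim\frac n{b^2}+\frac{\bar c^4}{\epsilon^4}\lesssim\frac{nk}\epsilon\Big(\frac1{\epsilon w^3}+\ell\Big)+\Big(\frac k\epsilon\Big)^9 .$$

The last term is at most $nk/\epsilon$, because $n\ge(k/\epsilon)^8$. ∎

## References

- A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020. arXiv:1912.04177.
- Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531, 2026.
- P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30, 2008.
- A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51, 2004.
- Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1, 1981.
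- N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.
- C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017. arXiv:1704.03371.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang, L. Luo, and Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. *JMLR*, 17, 2016. arXiv:1406.5675.
- S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 14, 2013.
- S. Wang, Z. Zhang, and T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. *JMLR*, 17, 2016. arXiv:1503.08395.
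- H. Ye, S. Wang, Z. Zhang, and T. Zhang. Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008, 2019.
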